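# Model Selection in Bandits and MDPs from One Least-Squares Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model selection among $M$ nested classes in multi-armed bandits and episodic Markov decision processes (MDPs). Ghosh and Chowdhury showed that, under a separability condition, their algorithms ABL and ARL attain the regret of a learner who knows the smallest realizable class, up to an additive term. We give a short, self-contained proof of both theorems. A single least-squares inequality validates the confidence sets and identifies the class. The algorithms are unchanged, the bounds have fewer logarithmic factors, and the failure probability no longer grows with $M$.

## 1 INTRODUCTION

A learner is given hypothesis classes $\mathcal F_1\subset\dots\subset\mathcal F_M$. The true model first appears in $\mathcal F_{m^*}$, and $m^*$ is unknown. The aim of *model selection* is a regret bound whose leading term involves only the complexity of $\mathcal F_{m^*}$.

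Ghosh and Chowdhury [5] achieve this for bandits and MDPs with general function classes. At the start of each epoch, their algorithms choose the smallest class whose average squared error is within a fixed margin of that of $\mathcal F_M$. They then run an optimistic learner on this class. The analysis estimates each class's error separately, by comparing it with the average conditional variance of the noise.

The test, however, depends only on *differences* of errors, in which the squared noise cancels. The optimistic learner's confidence sets already rest on an inequality for these differences. Applied once to $\mathcal F_M$, that inequality shows that the true model passes the test and every member of $\mathcal F_{m^*-1}$ fails it.

### 1.1 Our Contributions

We prove Theorems 1 and 2 of [5] from three short lemmas. The model selection step becomes a deterministic comparison of two inequalities. The following parts of the original proof disappear:

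- the two-sided concentration of the squared noise around its conditional mean;
- the class-by-class estimates and the union bound over the classes;
- the second decomposition of the loss, around auxiliary actions, and its extra martingales;
- the separate cases of finite and infinite classes;
- the repetition of these arguments for MDPs.

We also prove the regret bounds of the base learners, which [5] quotes. The only outside results we use are the textbook inequalities listed below.

As in [5], the margin is a sufficiently small constant. Our bounds display their dependence on it. Appendix C, which the main proofs do not use, shows that the implied constants in the bandit theorem cannot be absolute. It also gives a different test for which they are.

**Notation.** We take $\delta\in(0,1/2]$ and horizons $T,K\ge2$. For data $(x_t,y_t)$, write
$$L_n(f)=\sum_{t\le n}(y_t-f(x_t))^2,\qquad \|g\|_n^2=\sum_{t\le n}g(x_t)^2 .$$
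As in [5], the extrema in the algorithms are assumed to be attained. Ties are broken arbitrarily. We use three standard facts.

- *Ville:* a nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.
- *Hoeffding:* a centered variable confined to an interval of length $2a$ is $a$-sub-Gaussian.
- *Azuma:* a sum of $n$ conditionally $a$-sub-Gaussian terms exceeds $a\sqrt{2n\log(1/\delta)}$ with probability at most $\delta$.

### 1.2 Related Work

**Model Selection in Online Learning:** The closest works are [5] and its precursor [6], which also bounds the test statistics class by class. We know of no later simplification of these proofs. For contextual bandits, tests between classes appear in [4, 7, 9]. Corralling [1] and the elimination scheme of [10] apply to more general base learners, with weaker regret guarantees.

**RL with Function Approximation:** Our Lemma 1 is the least-squares inequality of Russo and Van Roy [12], with a shorter discretization step. Versions of it occur inside the proofs of [5]. Our Lemma 3 is their eluder bound, extended to episodes in [11]. Splitting the points into independent sequences is their idea, and the one-pass form of it follows [13]. The MDP regret decomposition is that of [2]. Confidence sets made of near-minimizers of a loss are also standard [3, 8]. Our contribution is to show that these tools, needed even when the class is known, already suffice for model selection.

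## 2 Model Selection in Functional Bandits

In round $t$ the learner picks $x_t\in\mathcal X$ and observes $y_t=f^*(x_t)+\epsilon_t$. Its regret is $\mathcal R_T=\sum_{t\le T}(\max f^*-f^*(x_t))$.

**Assumption 1 (Noise).** Given the past and $x_t$, the conditional expectation of $e^{\lambda\epsilon_t}$ is at most $e^{\lambda^2\sigma^2/2}$ for every real $\lambda$. Here $\sigma>0$ is known.

### 2.1 Model Selection Objective

Let $\mathcal F^*=\mathcal F_{m^*}$ be the smallest class containing $f^*$. Let $\mathcal N(\mathcal F)$ be the sup-norm covering number of $\mathcal F$ at scale $1/T$. The remaining hypotheses of [5] are as follows.

**Assumption 2 (Local separability).** There are $\eta>0$ and $\Delta\ge2\sqrt{2\eta}$ with the following properties. Every $x$ has a partner $x'\ne x$ with $|f^*(x)-f^*(x')|\le\eta$. For every such pair and every $f\in\mathcal F_{m^*-1}$, we have $|f(x)-f^*(x')|\ge\Delta$.

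**Assumption 3 (Boundedness).** All members of $\mathcal F_M$ take values in $[0,1]$.

The existence of partners is stipulated in a footnote of [5]. We use Assumption 2 only through the triangle inequality:
$$|f(x)-f^*(x)|\ge\rho:=\Delta-\eta\qquad\text{for all }x\text{ and all }f\in\mathcal F_{m^*-1}.\tag{1}$$
If $m^*>1$, then $\Delta\le1$, so $\rho\ge7\Delta/8$. If $m^*=1$, then (1) is empty and we set $\rho=\infty$.

### 2.2 Algorithm: Adaptive Bandit Learning (ABL)

*The Base Algorithm.* Its inputs are a class $\mathcal F$ and a level $\delta$. In its $t$-th round it computes a least-squares estimate $\hat f_t\in\mathcal F$ from its own data and forms the set
$$\mathcal C_t=\{f\in\mathcal F:\|f-\hat f_t\|_{t-1}^2\le\beta_t(\mathcal F,\delta)\},$$
where
$$\beta_t(\mathcal F,\delta)=8\sigma^2\log\frac{2\mathcal N(\mathcal F)}\delta+16+4\sigma\sqrt{2\log\frac{8t(t+1)}\delta}.$$
It plays $x_t$, where $(f_t,x_t)$ maximizes $f(x)$ over $\mathcal C_t\times\mathcal X$.

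*The Selection Rule.* Fix a margin $\kappa>0$, called $C_1$ in [5]. Epoch $i$ has $2^i$ rounds and begins after $n=2^i-2$ observations. Say that $f$ *passes* if, on all these observations,
$$L_n(f)\le\min_{\mathcal F_M}L_n+\kappa n.\tag{2}$$
ABL selects the smallest class containing a function that passes. It runs a fresh copy of the base algorithm on that class at level $\delta_i=\delta/2^i$. Dividing (2) by $n$ gives the threshold rule of [5].

### 2.3 Performance Guarantee of ABL

The first lemma allows functions bounded by a number $H$, so that it also applies to MDPs. For bandits, $H=1$. Put
$$b(N,\delta)=4\sigma^2\log\frac{2N}\delta+2H^2+2H\sigma\sqrt{2\log\frac4\delta}.$$

**Lemma 1 (Least squares).** *Consider at most $T$ observations satisfying Assumption 1. Let $\mathcal F\ni f^*$ consist of functions with $|f|\le H$ and have a sup-norm $(H/T)$-cover of size $N$. Let $b=b(N,\delta)$. With probability at least $1-\delta$, for all $n$ and all $f\in\mathcal F$,*
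$$L_n(f)-L_n(f^*)\ge\tfrac12\|f-f^*\|_n^2-b.\tag{3}$$
*In particular, every minimizer $\hat f$ of $L_n$ over $\mathcal F$ satisfies $\|\hat f-f^*\|_n^2\le2b$.*

**Lemma 2 (Model selection).** *Suppose that at time $n$ inequality (3) holds on $\mathcal F_M$ with some $b<\kappa n$. Suppose also that $\|f-f^*\|_n^2\ge4\kappa n$ for all $f\in\mathcal F_{m^*-1}$. Then the selected class is $\mathcal F^*$.*

**Definition 1 (Eluder dimension [12]).** A sequence $x_1,\dots,x_l$ is *$u$-independent* for $\mathcal F$ if, for each $j\ge2$, some $g\in\mathcal F-\mathcal F$ has $g(x_j)>u$ and $\sum_{s<j}g(x_s)^2\le u^2$. The eluder dimension $d_{\mathcal E}(\mathcal F)$ is the greatest length of such a sequence over all $u\ge1/T$.

**Theorem 1 (Regret of ABL).** *Let Assumptions 1–3 hold and let $0<\kappa\le\rho^2/4$. Put $d=d_{\mathcal E}(\mathcal F^*)$. With probability at least $1-2\delta$,*
$$\mathcal R_T=O\!\left(\frac{1+\sigma^2\log(\mathcal N(\mathcal F_M)/\delta)}\kappa+d\log T+(1+\sigma)\sqrt{Td\log\frac{T\mathcal N(\mathcal F^*)}\delta}\right),$$
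*where the implied constant is absolute.*

**Corollary 1 (Theorem 1 of [5]).** *Under the same conditions, with probability at least $1-2\delta$,*
$$\begin{aligned}\mathcal R_T\le{}&O\!\left(\sigma^4\log T\,\max\left\{\frac{\log(1/\delta)}{(\Delta^2/2-4\eta)^2},\ \log\frac{\mathcal N(\mathcal F_M)}\delta\right\}\right)\\&+O\!\left(d\log T+c\sqrt{Td\log(\mathcal N(\mathcal F^*)/\delta)\log^2(T/\delta)}\right),\end{aligned}\tag{4}$$
*where $c=1+\sigma$ and the implied constants depend only on the constant $\kappa$.*

**Remark 1 (The constant margin).** Dependence on the margin is not displayed in [5], which also describes ABL as needing no knowledge of $\Delta$. Some care is needed here. If (4) is read with absolute constants, it is false for ABL however the margin is chosen (Proposition 1). A test based on a single action does achieve (4) with absolute constants and without knowledge of $\Delta$ (Proposition 2).

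## 3 Model Selection in Episodic MDPs

Consider an MDP with episode length $H$, a known reward $r:\mathcal S\times\mathcal A\to[0,1]$ and an unknown kernel $P^*$. Write $(PV)(s,a)=\int V\,dP(\cdot\mid s,a)$. After $K$ episodes, or $T=KH$ steps, the regret is
$$\mathcal R(T)=\sum_{k\le K}\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$
We take $H\ge2$, since for $H=1$ the algorithm maximizes the known reward and has no regret.

The learner is given $\mathcal P_1\subset\dots\subset\mathcal P_M$, and $\mathcal P^*=\mathcal P_{m^*}$ is the first family containing $P^*$. Let $\mathcal V_m$ be the set of optimal value functions of kernels in $\mathcal P_m$. We use the bounds $0\le V\le H$ and $|PV|\le H$ for $V\in\mathcal V_M$ and $P\in\mathcal P_M$. They are automatic for probability kernels, and the proofs in [5] also rely on them for signed kernels.

Let $\mathcal N(\mathcal P,\alpha)$ be the covering number for the distance $\sup_{s,a}\|P(\cdot\mid s,a)-P'(\cdot\mid s,a)\|_1$, and write $\mathcal N(\mathcal P)=\mathcal N(\mathcal P,1/T)$.

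**Assumption 4 (Local separability).** There are $\eta>0$ and $\Delta\ge2\sqrt{H\eta}$ such that the following holds for each value function $V=V_{h+1}^k$, $h<H$, computed by the algorithm below. Every $z\in\mathcal S\times\mathcal A$ has a partner $z'\ne z$ with $|P^*V(z)-P^*V(z')|\le\eta$. For every such pair and every $P\in\mathcal P_{m^*-1}$, we have $|PV(z)-P^*V(z')|\ge\Delta$.

This is weaker than the assumption in [5], which covers every $V$. We omit $h=H$ because $V_{H+1}^k=0$ cannot separate kernels. Again put $\rho=\Delta-\eta$, or $\rho=\infty$ if $m^*=1$. When $m^*>1$ we have $\Delta\le2H$, so $\rho\ge\Delta/2$.

### 3.1 Algorithm: Adaptive Reinforcement Learning (ARL)

*The Base Algorithm.* In episode $k$, UCRL-VTR [2] picks the kernel $P_k$ in its confidence set with the largest optimal value at $s_1^k$. It follows the optimal policy $\pi^k$ of $P_k$, whose value functions under $P_k$ are $V_h^k$. Step $t=(k-1)H+h$ yields the observation
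$$x_t=(s_h^k,a_h^k,V_{h+1}^k),\qquad y_t=V_{h+1}^k(s_{h+1}^k).$$
Identify a kernel $P$ with the function $f_P(s,a,V)=(PV)(s,a)$. The initial confidence set is the whole input family $\mathcal P$. After $k$ episodes it consists of the $P\in\mathcal P$ with $\|f_P-\hat f\|_{kH}^2\le\beta_k(\mathcal P,\delta)$. Here $\hat f$ is the least-squares estimate and, as in [5],
$$\beta_k(\mathcal P,\delta)=8H^2\log\frac{2\mathcal N(\mathcal P,1/(kH))}\delta+8H^2+4H^2\sqrt{2\log\frac{4kH(kH+1)}\delta}.$$

*The Selection Rule.* Epoch $i$ has $2^i$ episodes. ARL selects a family by rule (2), with $n=(2^i-2)H$, and runs a fresh copy of UCRL-VTR at level $\delta_i$. The margin $\kappa$ is called $C_2$ in [5].

### 3.2 Performance Guarantee of ARL

**Theorem 2 (Regret of ARL).** *Let Assumption 4 hold and let $0<\kappa\le\rho^2/8$. Let $d$ be the eluder dimension of $\{f_P:P\in\mathcal P^*\}$ on $\mathcal S\times\mathcal A\times\mathcal V_{m^*}$. With probability at least $1-3\delta$,*
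$$\mathcal R(T)=O\!\left(\frac{H^2}\kappa\log\frac{\mathcal N(\mathcal P_M)}\delta+H^2d\log K+H\sqrt{Td\log\frac{T\mathcal N(\mathcal P^*)}\delta}\right),$$
*where the implied constant is absolute.*

For a constant margin this implies Theorem 2 of [5] term by term. The selection cost there is at least $H^2\log K\log(\mathcal N(\mathcal P_M)/\delta)$, and the middle term is the same. For the last term, note that
$$\log(T\mathcal N(\mathcal P^*)/\delta)=O\big(\log(\mathcal N(\mathcal P^*)/\delta)\log K\log(T/\delta)\big).$$

## 4 Conclusion

Under separability, model selection follows from the inequality that already underlies optimistic least squares. The same three lemmas handle bandits and MDPs. Separability enters only through the empirical distance in Lemma 2, so any other condition that bounds this distance from below would serve as well.

# Supplementary Material

## A Proof for Bandits

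### A.1 Least Squares (Proof of Lemma 1)

With $g=f-f^*$, inequality (3) says that
$$W_n(g):=\sum_{t\le n}\Big(2\epsilon_tg(x_t)-\tfrac12g(x_t)^2\Big)\le b.$$
For fixed $g$, the process $\exp(W_n(g)/(4\sigma^2))$ is a supermartingale, by Assumption 1 with $\lambda=g(x_t)/(2\sigma^2)$. Truncate the functions of the cover to $[-H,H]$ if necessary. By Ville's inequality, with probability at least $1-\delta/2$,
$$W_n(f-f^*)\le4\sigma^2\log(2N/\delta)\qquad\text{for all }n\text{ and all }f\text{ in the cover.}$$

The map $v\mapsto2\epsilon v-v^2/2$ is $(2|\epsilon|+2H)$-Lipschitz on $[-2H,2H]$. Moving from the cover to any $f\in\mathcal F$ therefore adds at most $2H\bar\epsilon+2H^2$ to $W_n$. Here $\bar\epsilon=\frac1T\sum_{t\le T}|\epsilon_t|$, with $\epsilon_t=0$ after the last observation. By convexity,
$$\mathbb Ee^{\lambda\bar\epsilon}\le\frac1T\sum_{t\le T}\mathbb Ee^{\lambda|\epsilon_t|}\le2e^{\lambda^2\sigma^2/2}.$$
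Markov's inequality, optimized over $\lambda$, gives $\bar\epsilon\le\sigma\sqrt{2\log(4/\delta)}$ with probability at least $1-\delta/2$. This proves (3). The last claim follows from $L_n(\hat f)\le L_n(f^*)$. ∎

### A.2 Model Selection (Proof of Lemma 2)

By (3), $L_n(f^*)\le\min_{\mathcal F_M}L_n+b$, so $f^*$ passes. For $f\in\mathcal F_{m^*-1}$, the same inequality gives
$$L_n(f)\ge L_n(f^*)+2\kappa n-b>\min_{\mathcal F_M}L_n+\kappa n,$$
so $f$ fails. ∎

### A.3 Summing the Errors

**Lemma 3.** *Let $\mathcal F$ consist of functions with $|f|\le H$, and put $d=d_{\mathcal E}(\mathcal F)$. Split $x_1,\dots,x_n$, where $n\le T$, into consecutive blocks of $H$ points. Suppose that $g_k\in\mathcal F-\mathcal F$ satisfies $\|g_k\|_{(k-1)H}^2\le B$ for each block $k$. Put $w_t=g_k(x_t)$ for $t$ in block $k$. Then*
$$\sum_{t\le n}w_t\le1+2dH^2+2\sqrt{dBn}.$$

*Proof.* Fix $u\ge1/T$. We place the points with $w_t>u$ into $\lfloor B/u^2\rfloor+H$ bins, one block at a time. When block $k$ arrives, the sum of $g_k^2$ over all points already placed is at most $B$. So in at least $H$ bins this sum is at most $u^2$. Put the new points into distinct bins of this kind.

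Each bin remains a $u$-independent sequence, so it holds at most $d$ points. Hence $\#\{t:w_t>u\}\le dB/u^2+dH$, and
$$\sum_tw_t\le\frac nT+\int_{1/T}^{2H}\#\{t:w_t>u\}\,du\le1+2dH^2+\int_0^\infty\min\Big\{n,\frac{dB}{u^2}\Big\}\,du.$$
The last integral equals $2\sqrt{dBn}$. ∎

### A.4 Regret Bound of ABL (Proof of Theorem 1)

Apply Lemma 1 to $\mathcal F_M$ on all the data at level $\delta$, and put $b=b(\mathcal N(\mathcal F_M),\delta)$. Apply it also to $\mathcal F^*$ on the data of each epoch $i$ at level $\delta_i$, whichever class is selected in that epoch. All conclusions hold with probability at least $1-2\delta$. We work on this event.

Call an epoch *early* if it begins after $n\le b/\kappa$ observations, and *late* otherwise. An epoch that begins after $n$ observations ends at time $2n+2$. So the early epochs cost at most $2b/\kappa+2$.

In a late epoch $i$, (1) and Lemma 2 show that $\mathcal F^*$ is selected. Comparing definitions gives $2b(\mathcal N(\mathcal F^*),\delta_i)\le\beta_t(\mathcal F^*,\delta_i)$, so $f^*\in\mathcal C_t$ throughout the epoch. By optimism, the regret of round $t$ is at most $(f_t-f^*)(x_t)$.

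Every epoch begun by time $T$ has $2^i\le T+1$, so these widths are at most $\beta:=\beta_T(\mathcal F^*,\delta/(T+1))$. Since $f_t$ and $f^*$ both lie in $\mathcal C_t$, we have $\|f_t-f^*\|_{t-1}^2\le4\beta$ on the epoch's data. Lemma 3 with $H=1$ bounds the epoch's regret by $1+2d+4\sqrt{d\beta2^i}$. Since $\sum_i2^{i/2}\le5\sqrt T$,
$$\mathcal R_T\le\frac{2b}\kappa+2+(1+2d)\log_2(T+1)+20\sqrt{d\beta T}.$$
Finally, $b=O(1+\sigma^2\log(\mathcal N(\mathcal F_M)/\delta))$ and $\beta=O(1+\sigma^2\log(T\mathcal N(\mathcal F^*)/\delta))$. ∎

### A.5 Proof of Corollary 1

Since $d\ge1$, the second line of (4) absorbs every term of Theorem 1 except $\sigma^2\kappa^{-1}\log(\mathcal N(\mathcal F_M)/\delta)$. If $\sigma^2\ge\kappa/11$, then $\sigma^2/\kappa\le11\sigma^4/\kappa^2$, and the first line absorbs this term.

The case $\sigma^2<\kappa/11$ is needed only to make the constants uniform as $\sigma\to0$. Averaging Assumption 1 over a centered Gaussian $\lambda$ of variance $1/(2\sigma^2)$ shows that $e^{\epsilon_t^2/(4\sigma^2)}$ has conditional mean at most $\sqrt2$. By Ville's inequality, with probability at least $1-\delta$,
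$$W_n(g)\le2\sum_{t\le n}\epsilon_t^2\le3\sigma^2n+8\sigma^2\log(1/\delta)<\kappa n$$
for all $g$ and all $n\ge\log(1/\delta)$. Use this event in place of the first application of Lemma 1 in A.4. The early epochs then cost at most $\min\{T,2\log(1/\delta)+2\}=O(\sqrt{T\log(1/\delta)})$, which the second line of (4) absorbs. ∎

## B Proof for MDPs

We prove Theorem 2. Put $f^*=f_{P^*}$. Each $y_t$ lies in $[0,H]$ and has conditional mean $f^*(x_t)$, so Assumption 1 holds with $\sigma=H/2$. An $\alpha$-cover of a family of kernels gives an $H\alpha$-cover of the functions $f_P$.

### B.1 Confidence Sets in UCRL-VTR

For each epoch $i$ and each $1\le k<2^i$, apply Lemma 1 to $\mathcal P^*$ on the first $k$ episodes of the epoch, with horizon $kH$ and level $\delta_i^2$. With $N=\mathcal N(\mathcal P^*,1/(kH))$,
$$2b(N,\delta_i^2)\le4H^2\log\frac{2N}{\delta_i}+4H^2+4H^2\sqrt{\log\frac2{\delta_i}}\le\beta_k(\mathcal P^*,\delta_i).$$
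The total failure probability is at most $\sum_i2^i\delta_i^2\le\delta$. Outside this failure event, $P^*$ lies in every confidence set of every epoch that selects $\mathcal P^*$.

### B.2 Model Selection in ARL

Assumption 4 gives (1) at $H-1$ of the $H$ steps of each episode. So at the start of every epoch,
$$\|f_P-f^*\|_n^2\ge\rho^2n/2\ge4\kappa n\qquad\text{for all }P\in\mathcal P_{m^*-1}.$$
Put $b=b(\mathcal N(\mathcal P_M),\delta)$. By Lemmas 1 and 2, with probability at least $1-\delta$ every late epoch (one with $n>b/\kappa$) selects $\mathcal P^*$. The early epochs cost at most $2b/\kappa+2H$.

### B.3 Regret Bound of ARL

Work on the two events above. Fix an episode $k$ of a late epoch, and put $D_h=V_h^k-V_h^{\pi^k}$ and $g_k=f_{P_k}-f^*$. By optimism, the episode's regret is at most $D_1(s_1^k)$. At its $h$-th step $t$, the Bellman equations give
$$D_h(s_h^k)=g_k(x_t)+\xi_t+D_{h+1}(s_{h+1}^k),\qquad \xi_t:=(P^*D_{h+1})(s_h^k,a_h^k)-D_{h+1}(s_{h+1}^k).$$
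Since $D_{H+1}=0$, the episode's regret is at most the sum of $g_k(x_t)+\xi_t$ over its steps.

The $\xi_t$ are conditionally $H$-sub-Gaussian, and the set of late steps is deterministic. Their total is therefore at most $H\sqrt{2T\log(1/\delta)}$, except on an event of probability $\delta$.

Both $P_k$ and $P^*$ lie in the current confidence set. So the sum of $g_k^2$ over the epoch's earlier episodes is at most $4\beta$, where $\beta=\beta_K(\mathcal P^*,\delta/(K+1))$. Apply Lemma 3 to each late epoch, with its episodes as blocks. The inputs lie in $\mathcal S\times\mathcal A\times\mathcal V_{m^*}$, apart from those with $V=0$, which have $w_t=0$ and never enter a bin. Summing over epochs as in A.4 gives, with probability at least $1-3\delta$,
$$\mathcal R(T)\le\frac{2b}\kappa+2H+(1+2dH^2)\log_2(K+1)+20\sqrt{d\beta T}+H\sqrt{2T\log(1/\delta)}.$$
Finally, $b=O(H^2\log(\mathcal N(\mathcal P_M)/\delta))$ and $\beta=O(H^2\log(T\mathcal N(\mathcal P^*)/\delta))$. ∎

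## C The Constants in the Bandit Bound

This appendix supports Remark 1 and is not used above.

**Proposition 1.** *For arbitrarily large $T$, there are an instance satisfying Assumptions 1–3, with $\sigma=1$ and $M=3$, and a tie-breaking rule with the following properties. For fixed $\delta$, the right side of (4), read with absolute constants, is $O(T^{2/3}\log T)$. Yet for every $\kappa>0$, ABL has $\mathcal R_T\ge T^{5/6}/8$ with probability at least $1-8T^{-2/3}$.*

*Proof.* Let $T=2^{i+1}-2$ be large. Put $k=\lceil T^{2/3}\rceil$, $\Delta=\sqrt{k/T}$ and $\eta=\Delta^2/16$. Cut $\mathcal X=[0,1]$ into intervals, called arms $0,\dots,T$, on each of which all our functions are constant. The noise consists of independent uniform signs.

Let $f^*$ equal $\frac12+\Delta$ on arm $0$ and $\frac12$ elsewhere. Let $f_1$ exchange these two values. Take $\mathcal F_1=\{f_1\}$ and $\mathcal F_2=\{f_1,f^*\}$. Form $\mathcal F_3$ by adding every function obtained from $f^*$ by giving arms $1,\dots,k$ and one further nonzero arm arbitrary values in $\{0,\frac12,1\}$. The assumptions hold, $d=1$, and $3^k\le\mathcal N(\mathcal F_3)\le3^{k+1}T+1$. This gives the stated size of (4).

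Break ties in round $t$ in favor of arm $t$. Then ABL plays arm $t$ under $\mathcal F_1$, and arm $t$ or arm $0$ under $\mathcal F_2$. It also plays arm $t$ under $\mathcal F_3$. Indeed, by induction no nonzero arm has been repeated, so $\mathcal F_3$ has squared empirical diameter at most $4k$. This is below the confidence width, so the confidence set is all of $\mathcal F_3$. Each round under $\mathcal F_1$ or $\mathcal F_3$ therefore costs $\Delta$.

*Case $\kappa\le6k/T$.* Consider an epoch beginning at $0<n<T/8$, and suppose $\mathcal F_2$ has not yet been selected. Fitting the signs of the noise on the first $\min\{n,k\}$ arms improves on $L_n(f^*)$ by $\frac34\min\{n,k\}>\kappa n$. So $f^*$ fails, and again $\mathcal F_2$ is not selected. Since the first epoch selects $\mathcal F_1$, we get $\mathcal R_T\ge\Delta T/8$.

*Case $\kappa>6k/T$.* The last epoch begins at $n=T/2-1$, where $\kappa n>2k$. The difference $L_n(f_1)-L_n(f^*)$ has mean $\Delta^2n\le k/2$ and variance $4\Delta^2n\le2k$. By Chebyshev's inequality it is at most $k$ with probability at least $1-8/k$. Every $f\ne f_1$ in $\mathcal F_3$ has $L_n(f)\ge L_n(f^*)-\frac34(k+1)\ge L_n(f^*)-k$. On this event $f_1$ passes, and $\mathcal R_T\ge\Delta T/2$.

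In both cases, $\Delta T\ge T^{5/6}$ completes the proof. ∎

The next rule combines forced exploration, as in [7], with the informal observation in [5] that separability can be tested at a fixed pair of actions.

**Proposition 2.** *Fix $x_0\in\mathcal X$ and put $\ell=\log(2(T+1)/\delta)$. Replace the selection rule of ABL by the following one. Before epoch $i$, play $x_0$ for $q_i=\lceil\sqrt{2^i\ell}\rceil$ extra rounds. Select the smallest class containing an $f$ with $f(x_0)$ within $r_i=\sigma\sqrt{2\ell/q_i}$ of their average reward, or $\mathcal F_M$ if there is none. Under Assumptions 1–3, with probability at least $1-2\delta$, bound (4) holds with absolute implied constants and without the term involving $\mathcal N(\mathcal F_M)$.*

*Proof.* By Azuma's inequality, with probability at least $1-\delta$ every such average is within $r_i$ of $f^*(x_0)$. By (1), the rule then selects $\mathcal F^*$ whenever $2r_i<\rho$, and hence whenever $2^i>64\sigma^4\ell/\rho^4$.

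The earlier epochs cost at most $128\sigma^4\ell/\rho^4$. The extra rounds cost at most $\log_2(T+1)+5\sqrt{T\ell}$. The remaining epochs are bounded as in A.4. Finally, $\rho^2\ge\Delta^2/2-4\eta$ and $\ell=O(\log T\log(1/\delta))$. ∎
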